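\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\toK}{\stackrel{\mathcal{K}}{\longrightarrow}}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof of the Barzilai-Borwein Descent Method for Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Tang and Yang introduced the Barzilai-Borwein descent method for multiobjective optimization (BBDMO) and showed that, if the initial level set is bounded, its accumulation points are Pareto critical under the Armijo, max-type and average-type line searches. However, their proof refers the main work to earlier convergence theorems, and the standard treatment of the max-type rule is an induction on two limits along nested maximizing indices. This paper gives one short, self-contained proof for all three line searches. We pass to the limit in a finite block of consecutive iterates before making any asymptotic estimate of the steps, after which it suffices to pick the first maximizer in a finite list. The objective functions are only required to be continuously differentiable, and the boundedness assumption is not needed.
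\end{abstract}

\end{frontmatter}

\section{Introduction}
This paper concerns the unconstrained multiobjective optimization problem
\begin{align*}
	\min\limits_{x\in\mathbb{R}^{n}} F(x), \tag{MOP}\label{MOP}
\end{align*}
in which the only requirement on $F:\mathbb{R}^{n}\rightarrow\mathbb{R}^{m}$ is continuous differentiability. The objectives usually conflict, so a first-order method aims at a \textit{Pareto critical} point, where no direction decreases all of them to first order.

\citet{FS2000} proved that the accumulation points of the steepest descent method for multiobjective optimization (SDMO) with Armijo line search are Pareto critical. \citet{MF2019} reached the same conclusion for the max-type nonmonotone line search of \citet{GL1986} and the average-type one of \citet{ZH2004}. To deal with badly scaled objectives, \citet{CT2022} divided each gradient by its own Barzilai-Borwein quotient \citep{BB1988}, and called the resulting method BBDMO. Their main theorem \citep[Theorem 1]{CT2022} states that, if $\Omega=\{x:F(x)\leq F(x^{0})\}$ is bounded, then all accumulation points of BBDMO are Pareto critical under any of these three line searches. Its proof compares the new direction with the steepest descent direction. It then refers to the arguments of \citet{FS2000} in the monotone case and to those of \citet{MF2019} in the nonmonotone cases.

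The difficult case is the max-type rule, whose reference value need not decrease strictly in each iteration. For a scalar function $f$, \citet{GL1986} selected an index $\ell(k)$ at which the $k$-th reference value is attained. They proved by induction on $j$ that both
\begin{equation}\label{GLL}
	x^{\ell(k)-j+1}-x^{\ell(k)-j}\rightarrow0\quad\text{and}\quad f(x^{\ell(k)-j})-f(x^{\ell(k)})\rightarrow0
\end{equation}
as $k\rightarrow\infty$, and deduced that $x^{k+1}-x^{k}\rightarrow0$. \citet{BM2003} gave a variant that moves forward from the maximizing indices. \citet{KM2022} used the induction for proximal gradient methods, assuming uniform continuity on the level set. It remains the basic tool in recent work: \citet[Lemma 3.7]{LM2026} carry it out for an abstract descent scheme on a bounded level set, and \citet[Proposition 4.1]{JW2027} localize it, which removes boundedness when the objective is bounded below and the gradient is locally Lipschitz. Along another line, \citet{PG2024} derived convergence of nonmonotone multiobjective methods from complexity bounds. That approach requires H\"older continuous gradients, so it does not give the theorem above.

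It is natural to ask whether the theorem needs (\ref{GLL}) at all, and whether the three line searches need separate treatment. We show that both answers are negative. Along a subsequence converging to $x^{*}$, we take the limit of one block of consecutive iterates. For the limiting block the reference value is a constant, which is attained, and which can be reached only by a step of length zero. Hence the first step of the block is zero. Backtracking cannot produce a zero limiting step at a noncritical point, so $x^{*}$ is Pareto critical. The proof invokes no result from the works above, and it does not use the boundedness of $\Omega$.

The remaining sections are arranged as follows. Sect.~2 fixes the notation and proves two elementary facts. Sect.~3 describes BBDMO and writes its three line searches in a common form. Sect.~4 proves the theorem and compares the argument with earlier ones. Sect.~5 concludes.

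\section{Notations and Definitions}
The following notation is used throughout.
\begin{itemize}
	\item $[m]=\{1,\dots,m\}$, and $\Delta_{m}=\{\lambda\in\mathbb{R}^{m}_{+}:\sum_{i\in[m]}\lambda_{i}=1\}$, where $\mathbb{R}^{m}_{+}$ is the nonnegative orthant.
	\item $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.
	\item $JF(x)$ is the $m\times n$ matrix with rows $\nabla F_{i}(x)^{T}$.
	\item For vectors, $\leq$, $<$ and $\max$ are understood componentwise.
	\item $u^{k}\toK u$ means that $u^{k}\rightarrow u$ as $k\rightarrow\infty$ within the infinite index set $\mathcal{K}$.
	\item $\sigma,\gamma\in(0,1)$ are fixed, and $\mathcal{T}=\{1,\gamma,\gamma^{2},\dots\}$ is the set of trial stepsizes.
\end{itemize}

\begin{defi}\citep{FS2000}
	A point $x\in\mathbb{R}^{n}$ is Pareto critical for (\ref{MOP}) if no $d\in\mathbb{R}^{n}$ satisfies $JF(x)d<0$.
\end{defi}

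\begin{lem}\label{l1}
	Let $x\in\mathbb{R}^{n}$.
	\begin{itemize}
		\item[$\mathrm{(a)}$] If $JF(x)^{T}w=0$ for some nonzero $w\in\mathbb{R}^{m}_{+}$, then $x$ is Pareto critical.
		\item[$\mathrm{(b)}$] If $JF(x)d<0$, then $F(x+td)<F(x)+\sigma tJF(x)d$ for some $t\in\mathcal{T}$.
	\end{itemize}
\end{lem}
\begin{proof}
	(a) A vector $d$ with $JF(x)d<0$ would give $0=\langle w,JF(x)d\rangle<0$.

	(b) As $t\downarrow0$, we have $(F(x+td)-F(x))/t\rightarrow JF(x)d<\sigma JF(x)d$.
\end{proof}

\section{Barzilai-Borwein Descent Method for MOPs}
\subsection{Descent Direction}
At the iterate $x^{k}$, BBDMO chooses one scaling factor $\alpha^{k}_{i}$ for each objective. For $k\geq1$, put $s=x^{k}-x^{k-1}$ and $y_{i}=\nabla F_{i}(x^{k})-\nabla F_{i}(x^{k-1})$. Then $\alpha_{i}^{k}$ is the projection onto a fixed interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$ of the number $\langle s,y_{i}\rangle/\|s\|^{2}$, $\|y_{i}\|/\|s\|$ or $0$, according as $\langle s,y_{i}\rangle$ is positive, negative or zero. The initial iteration is an SDMO step, that is, $\alpha^{0}_{i}=1$. We use only the bounds
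\begin{equation}\label{alpha}
	0<\alpha_{\min}\leq\alpha^{k}_{i}\leq\alpha_{\max},\quad i\in[m],\ k\geq0,
\end{equation}
where, for the analysis, the interval is enlarged to contain $1$ if necessary.

The direction $d^{k}$ is given by
\begin{equation}\label{dir}
	\lambda^{k}\in\mathop{\arg\min}\limits_{\lambda\in\Delta_{m}}\frac{1}{2}\Big\|\sum_{i\in[m]}\lambda_{i}\frac{\nabla F_{i}(x^{k})}{\alpha^{k}_{i}}\Big\|^{2},\qquad
	w^{k}_{i}=\frac{\lambda^{k}_{i}}{\alpha^{k}_{i}},\qquad
	d^{k}=-JF(x^{k})^{T}w^{k}.
\end{equation}
By (\ref{alpha}), the weights $w^{k}$ stay in the compact set
$$S=\Big\{w\in\mathbb{R}^{m}_{+}:\frac{1}{\alpha_{\max}}\leq\sum_{i\in[m]}w_{i}\leq\frac{1}{\alpha_{\min}}\Big\},$$
which does not contain $0$.

\subsection{Line Search Techniques}
The stepsize $\beta_{k}$ is the largest $\beta\in\mathcal{T}$ such that
\begin{equation}\label{test}
	F(x^{k}+\beta d^{k})\leq C^{k}+\sigma\beta JF(x^{k})d^{k}.
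\end{equation}
The line searches differ only in the reference vector $C^{k}$. For an integer $M\geq0$, denote
$$W^{k}=\max_{0\leq j\leq\min\{k,M\}}F(x^{k-j}).$$
Each of the three rules has the form
\begin{equation}\label{ref}
	C^{0}=F(x^{0}),\qquad C^{k+1}=(1-\tau_{k})C^{k}+\tau_{k}W^{k+1},\qquad 0<\tau_{\min}\leq\tau_{k}\leq1.
\end{equation}
\begin{itemize}
	\item The Armijo rule is $C^{k}=F(x^{k})$. Take $M=0$ and $\tau_{k}=1$.
	\item The max-type rule is $C^{k}=W^{k}$. Take $\tau_{k}=1$.
	\item The average-type rule is $C^{k+1}=(\eta q_{k}C^{k}+F(x^{k+1}))/q_{k+1}$, where $\eta\in(0,1)$, $q_{0}=1$ and $q_{k+1}=\eta q_{k}+1$. Take $M=0$ and $\tau_{k}=1/q_{k+1}=1/(1+\eta+\dots+\eta^{k+1})\geq1-\eta$.
\end{itemize}
At $k=0$ all three rules are the Armijo rule. Thus \citet[Algorithm 5]{CT2022} can be written as Algorithm \ref{alg}.

\begin{algorithm}[ht]
	\caption{{\ttfamily BBDMO} \citep{CT2022}}\label{alg}
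	\KwData{$x^{0}\in\mathbb{R}^{n}$ and one of the three rules for $C^{k}$}
	\For{$k=0,1,\dots$}{
		compute $\alpha^{k}_{i}$, $i\in[m]$, and obtain $d^{k}$ from (\ref{dir})\;
		\lIf{$d^{k}=0$}{\Return $x^{k}$}
		$\beta_{k}\leftarrow$ the largest $\beta\in\mathcal{T}$ satisfying (\ref{test})\;
		$x^{k+1}\leftarrow x^{k}+\beta_{k}d^{k}$\;
	}
\end{algorithm}

Next, we verify two standard properties of the method.
\begin{lem}\label{l2}
	At every iteration of Algorithm \ref{alg} with $d^{k}\neq0$,
	\begin{itemize}
		\item[$\mathrm{(a)}$] $\langle\nabla F_{i}(x^{k}),d^{k}\rangle\leq-\alpha_{\min}\|d^{k}\|^{2}$ for all $i\in[m]$;
		\item[$\mathrm{(b)}$] $F(x^{k})\leq C^{k}$, the stepsize $\beta_{k}$ exists, and $C^{k+1}\leq C^{k}$.
	\end{itemize}
\end{lem}
\begin{proof}
	(a) By (\ref{dir}), $-d^{k}$ is the point of least norm in the convex hull of the vectors $g_{i}=\nabla F_{i}(x^{k})/\alpha^{k}_{i}$. The derivative of $\frac{1}{2}\|\cdot\|^{2}$ at $-d^{k}$ towards $g_{i}$ is therefore nonnegative, i.e., $\langle -d^{k},g_{i}+d^{k}\rangle\geq0$. Multiply by $\alpha^{k}_{i}$ and use (\ref{alpha}).

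	(b) Suppose that $W^{k}\leq C^{k}$, as is true for $k=0$. Then $F(x^{k})\leq C^{k}$, so $\beta_{k}$ exists by (a) and Lemma \ref{l1}(b). From (\ref{test}) and (a) we get $F(x^{k+1})\leq C^{k}$, hence $W^{k+1}\leq\max\{W^{k},F(x^{k+1})\}\leq C^{k}$. Now (\ref{ref}) gives $W^{k+1}\leq C^{k+1}\leq C^{k}$, which completes the induction.
\end{proof}

\section{Global Convergence}
If Algorithm \ref{alg} stops, then $JF(x^{k})^{T}w^{k}=0$ with $w^{k}\in S$, and the returned point is Pareto critical by Lemma \ref{l1}(a). The other case is covered by the following theorem, which is \citet[Theorem 1]{CT2022} without the assumption on $\Omega$.

\begin{theo}\label{main}
	Let $F$ be continuously differentiable, and suppose that Algorithm \ref{alg}, with the Armijo, max-type or average-type line search, produces an infinite sequence $\{x^{k}\}$. Then each accumulation point of $\{x^{k}\}$ is Pareto critical.
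\end{theo}
\begin{proof}
	Let $x^{k}\toK x^{*}$. By Lemma \ref{l2}(b), the sequence $\{C^{k}_{1}\}$ is nonincreasing and $C_{1}^{k}\geq F_{1}(x^{k})\toK F_{1}(x^{*})$, so it has a finite limit $c$. From (\ref{ref}), we have
	\begin{equation}\label{e1}
		W^{k+1}_{1}=C^{k}_{1}+(C^{k+1}_{1}-C^{k}_{1})/\tau_{k}\rightarrow c.
	\end{equation}
	Moreover, (\ref{test}), Lemma \ref{l2}(a) and $\beta_{k}\leq1$ give
	\begin{equation}\label{e2}
		F_{1}(x^{k+1})\leq C^{k}_{1}-\sigma\alpha_{\min}\|x^{k+1}-x^{k}\|^{2}.
	\end{equation}

	\textit{Step 1: the limiting block.} Since $[0,1]\times S$ is compact, we may shrink $\mathcal{K}$ so that $(\beta_{k+j},w^{k+j})$ converges along $\mathcal{K}$ for each $j=0,\dots,M$. The update $x^{k+1}=x^{k}-\beta_{k}JF(x^{k})^{T}w^{k}$ is a continuous function of $(x^{k},\beta_{k},w^{k})$. Applying it $M+1$ times, we obtain limits $x^{k+j}\toK z^{j}$ for $j=0,\dots,M+1$, with $z^{0}=x^{*}$. As $W_{1}^{k+M+1}=\max_{j\in[M+1]}F_{1}(x^{k+j})$, relations (\ref{e1}) and (\ref{e2}) yield
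	\begin{equation}\label{block}
		\max_{j\in[M+1]}F_{1}(z^{j})=c,\qquad
		F_{1}(z^{j})\leq c-\sigma\alpha_{\min}\|z^{j}-z^{j-1}\|^{2},\quad j\in[M+1].
	\end{equation}

	\textit{Step 2: its first step is zero.} Let $j$ be the least index in $[M+1]$ with $F_{1}(z^{j})=c$. By (\ref{block}), $z^{j-1}=z^{j}$, so $F_{1}(z^{j-1})=c$ as well. Minimality forces $j=1$, and therefore $z^{1}=z^{0}$.

	\textit{Step 3: its first direction is zero.} Write $(\beta_{k},w^{k})\toK(\beta_{*},w^{*})$. Then $d^{k}\toK d^{*}:=-JF(x^{*})^{T}w^{*}$ and $\beta_{*}d^{*}=z^{1}-z^{0}=0$. Suppose that $d^{*}\neq0$. Passing to the limit in Lemma \ref{l2}(a) gives $JF(x^{*})d^{*}<0$, so Lemma \ref{l1}(b) provides $t\in\mathcal{T}$ with
	$$F(x^{*}+td^{*})<F(x^{*})+\sigma tJF(x^{*})d^{*}.$$
	By continuity, this strict inequality holds with the same $t$ at $(x^{k},d^{k})$ for all large $k\in\mathcal{K}$. Since $F(x^{k})\leq C^{k}$, the stepsize $t$ then satisfies (\ref{test}), and so $\beta_{k}\geq t$. Hence $\beta_{*}\geq t>0$, contradicting $\beta_{*}d^{*}=0$.

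	Thus $JF(x^{*})^{T}w^{*}=0$ with $w^{*}\in S$, and $x^{*}$ is Pareto critical by Lemma \ref{l1}(a).
\end{proof}

We now state what has been removed from the known route, and what is inherited from it.

\begin{rem}
	The analyses of \citet{LM2026} and \citet{JW2027} cover nonsmooth problems, which ours does not. The relevant comparison is therefore with the known arguments specialized to a continuously differentiable $F$. For BBDMO they consist of four parts.
	\begin{itemize}
		\item[(i)] For the max-type rule, one proves the two limits in (\ref{GLL}) together by induction, using the nested indices $\ell(\ell(k)-j)$. Each round needs uniform continuity, or a substitute, to pass from small steps to close function values. A final change of indices covers all $k$. Here these are replaced by one extraction of a subsequence and Step 2, in which the points are equal rather than close.
		\item[(ii)] For the Armijo and average-type rules, one argues separately from the decrease of $C^{k}$ in a single iteration. Here they are the case $M=0$ of the same proof.
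		\item[(iii)] One distinguishes whether the stepsizes tend to zero and, if they do, applies the mean value theorem at the last rejected trial point. Step 3 uses one fixed trial stepsize instead.
		\item[(iv)] To pass from $d^{k}\toK0$ to criticality, \citet[Lemma 5(d)]{CT2022} bound the steepest descent direction by a multiple of $\|d^{k}\|$ and invoke its continuity \citep[Lemma 1]{FS2000}. Here the limit $w^{*}$ itself certifies criticality, so no continuity property of a direction-finding subproblem is needed.
	\end{itemize}
\end{rem}

\begin{rem}
	The idea of tracing back from an iterate that attains the reference value is due to \citet{GL1986}, and Step 2 is what remains of it in the limit. The closest statement we know is \citet[Lemma 3.8]{LM2026}, where the same reasoning on zero steps is applied to the iterates themselves, in the special case that the reference value reaches its limit after finitely many iterations. Step 1 shows that every accumulation point reduces to this situation. Studying limiting trajectories on which a merit function is constant is the idea of the invariance principle of \citet{L1976}; see \citet{HT1983} for systems with memory. Localizing the max-type analysis to avoid a bounded level set appears in \citet{JW2027}. The fixed trial stepsize in Step 3 is a classical device for the Armijo rule \citep[see e.g.][]{P1997}. Our contribution is the reduction to (\ref{block}) and the resulting common proof.
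\end{rem}

The asymptotic properties that are usually established on the way to the theorem now follow from its proof.

\begin{rem}
	By Lemma \ref{l2}(b), $F(x^{k})\leq C^{0}=F(x^{0})$, so $x^{k}\in\Omega$. If $\Omega$ is bounded, then every infinite index set contains a subset $\mathcal{K}$ to which the proof applies, and along it $d^{k}\toK0$ and $F_{1}(x^{k})\toK c$. Hence $d^{k}\rightarrow0$, $x^{k+1}-x^{k}\rightarrow0$ and $F_{1}(x^{k})\rightarrow c$ along the whole sequence. Any objective can play the role of $F_{1}$, so $\{F(x^{k})\}$ converges.
\end{rem}

\section{Conclusions}
We have given a single elementary proof that the accumulation points of BBDMO are Pareto critical under the Armijo, max-type and average-type line searches, assuming only that $F$ is continuously differentiable. The proof depends on the scaling factors only through (\ref{alpha}), and on the reference vectors only through (\ref{ref}). It therefore applies without change to SDMO, to any other rule that balances the gradients within fixed positive bounds, and to the mixtures of max-type and average-type rules allowed by (\ref{ref}). Since it rests on compactness, it gives no rate of convergence.

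\begin{thebibliography}{99}

\bibitem[Barzilai and Borwein(1988)]{BB1988}
Barzilai, J., Borwein, J.M., 1988. Two-point step size gradient methods. IMA Journal of Numerical Analysis 8, 141--148.

\bibitem[Birgin et~al.(2003)]{BM2003}
Birgin, E.G., Mart\'{\i}nez, J.M., Raydan, M., 2003. Inexact spectral projected gradient methods on convex sets. IMA Journal of Numerical Analysis 23, 539--559.

\bibitem[Chen et~al.(2022)]{CT2022}
Chen, J., Tang, L., Yang, X., 2022. A Barzilai-Borwein descent method for multiobjective optimization problems. arXiv:2204.08616.

\bibitem[Fliege and Svaiter(2000)]{FS2000}
Fliege, J., Svaiter, B.F., 2000. Steepest descent methods for multicriteria optimization. Mathematical Methods of Operations Research 51, 479--494.

\bibitem[Grippo et~al.(1986)]{GL1986}
Grippo, L., Lampariello, F., Lucidi, S., 1986. A nonmonotone line search technique for Newton's method. SIAM Journal on Numerical Analysis 23, 707--716.

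\bibitem[Haddock and Terj\'eki(1983)]{HT1983}
Haddock, J.R., Terj\'eki, J., 1983. Liapunov-Razumikhin functions and an invariance principle for functional differential equations. Journal of Differential Equations 48, 95--122.

\bibitem[Jia and Wang(2027)]{JW2027}
Jia, X., Wang, K., 2027. Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka--{\L}ojasiewicz property. arXiv:2612.50481.

\bibitem[Kanzow and Mehlitz(2022)]{KM2022}
Kanzow, C., Mehlitz, P., 2022. Convergence properties of monotone and nonmonotone proximal gradient methods revisited. Journal of Optimization Theory and Applications 195, 624--646.

\bibitem[LaSalle(1976)]{L1976}
LaSalle, J.P., 1976. The Stability of Dynamical Systems. SIAM, Philadelphia.

\bibitem[Liu et~al.(2026)]{LM2026}
Liu, P., Mordukhovich, B., Shen, H., 2026. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320.

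\bibitem[Mita et~al.(2019)]{MF2019}
Mita, K., Fukuda, E.H., Yamashita, N., 2019. Nonmonotone line searches for unconstrained multiobjective optimization problems. Journal of Global Optimization 75, 63--90.

\bibitem[Pinheiro and Grapiglia(2024)]{PG2024}
Pinheiro, M.E., Grapiglia, G.N., 2024. Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints. arXiv:2411.09466.

\bibitem[Polak(1997)]{P1997}
Polak, E., 1997. Optimization: Algorithms and Consistent Approximations. Springer, New York.

\bibitem[Zhang and Hager(2004)]{ZH2004}
Zhang, H., Hager, W.W., 2004. A nonmonotone line search technique and its application to unconstrained optimization. SIAM Journal on Optimization 14, 1043--1056.

\end{thebibliography}
\end{document}
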